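\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ej}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}_C}
\newcommand{\T}{\mathcal{T}_C}
\newcommand{\grob}{\mathcal{G}_{\prec_C}}
\DeclareMathOperator{\vol}{vol}

\title{Test families of multiobjective integer programs with random costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A test family for a multiobjective integer linear program supplies a move that improves any dominated solution, whatever the right-hand side. We ask how large such a family is when the objectives are random. We answer this for $n$-fold programs with bounded blocks, which include transportation problems with a fixed number of origins and bounded knapsack problems with small weights. For every fixed number $k\ge2$ of objectives with independent uniform costs, with high probability the smallest test set has $\exp(\Theta(n^{1/3}))$ elements, and the number of bricks that a move must be allowed to change is $\Theta(n^{1/3})$. With one objective these two quantities are polynomial and bounded, respectively. With two worst-case objectives they can be exponential and linear. The upper bound also holds for smoothed costs. It rests on a superexponential estimate for the probability that random subset sums fail to fill a box.
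\end{abstract}

\maketitle

\section{Introduction}

Test sets entered integer programming with the work of Graver \cite{graver}. A test set is a finite list of moves, independent of the right-hand side, one of which improves any given non-optimal solution. Conti and Traverso \cite{conti} and Thomas \cite{thomas} showed how to obtain minimal test sets from Gr\"obner bases of toric ideals. These sets may be huge, but they are small for $n$-fold programs, whose variables come in $n$ small bricks linked by a few constraints. Santos and Sturmfels \cite{santos} and Ho\c{s}ten and Sullivant \cite{hosten} proved that it is then enough to change a bounded number of bricks at a time. De Loera, Hemmecke, Onn and Weismantel \cite{nfold} turned the resulting test sets of polynomial size into a polynomial algorithm.

Blanco and Puerto \cite{bp} carried test sets over to several objectives. They observed that the dominated solutions, taken over all right-hand sides, form a set that is closed upwards, and they built a \emph{test family} from its minimal elements. Other algebraic methods for multiobjective programs use rational generating functions in fixed dimension \cite{dhk}, or single-objective test sets inside the $\varepsilon$-constraint method \cite{hartillo}. The experiments in \cite{bp} were run on small knapsack and transportation problems with random costs and two to four objectives. The effort grew quickly with the number of variables and much more slowly with the number of objectives. This suggests a question about the object itself, apart from any algorithm: \emph{how large is the test family of a program with random objectives, and how does its size depend on their number?}

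Much is known about a different quantity, the number of Pareto-optimal solutions of a single random instance. For binary problems with a fixed number of objectives its expectation is polynomial. This was proved by Beier and V\"ocking \cite{bv} for the bicriteria knapsack problem and by R\"oglin and Teng \cite{rt} in general, with improvements in \cite{mo,br}; see the survey \cite{roglin}. The degree of the polynomial has to grow with the number of objectives \cite{gr}. These results do not bound a test family, which must serve all right-hand sides at once. We know of no earlier estimate of its size under random costs.

The contribution of this paper is to determine that size for $n$-fold programs, up to a constant factor in the exponent. For every fixed $k\ge2$, under the mild hypotheses of Section \ref{sec:problem}, both the smallest test set and the family of \cite{bp} have
$$
\exp\big(\Theta(n^{1/3})\big)
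$$
elements with high probability. Moreover, every dominated solution can be improved by changing $O(n^{1/3})$ bricks, and some require $\Omega(n^{1/3})$ (Corollary \ref{cor:main}). Thus the finiteness theorem of \cite{santos,hosten} fails for typical costs as soon as there is a second objective, while further objectives leave the exponent $1/3$ unchanged.

The exponent has the following origin. There are $\binom ns$ sets of $s$ bricks. We show that a given one supports a minimal improving move with probability at most about $(K/s^2)^s$, and the product of these two numbers peaks when $s$ has order $n^{1/3}$. One factor $1/s$ per brick comes from linear programming duality, which forces the costs of the parts of the move to lie close to hyperplanes. This alone would give the exponent $1/2$. The second factor is arithmetic. Outside a very unlikely degenerate case, the subset sums of these costs cannot finely fill a box in the directions of the hyperplanes. Random subset sums are known to fill a box except with exponentially small probability \cite{lueker,becchetti}. We need a failure probability of order $(K/s)^s$, and we prove it in Theorem \ref{th:filling}.

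The paper has three more sections. Section \ref{sec:problem} sets up the problem and the random model, and splits moves into pieces. Section \ref{sec:sums} relates minimal moves to subset sums and proves the estimate just mentioned. Section \ref{sec:size} contains the upper and lower bounds and a discussion of their scope.

\section{The problem and its minimal moves}
\label{sec:problem}

Fix positive integers $m$, $t$, $\Delta$ and $k\ge2$. We consider the programs
\begin{equation}\label{eq:mip}
\min\Big\{\sum_{j=1}^n C_jx^j\ :\ \sum_{j=1}^nB_jx^j=b^0,\quad D_jx^j=b^j,\quad x^j\in\N^t\quad(j=1,\dots,n)\Big\},
\end{equation}
where $B_j,D_j\in\Z^{m\times t}$ and $C_j\in\R^{k\times t}$ have entries in $[-\Delta,\Delta]$. Zero rows are allowed. We write $A$ for the whole constraint matrix and $C=(C_1|\cdots|C_n)$. The vectors $x^j$ are the \emph{bricks} of $x$. The \emph{width} of a vector is its number of nonzero bricks. Inequalities between vectors, strict or not, hold in every coordinate. We write $g^+$ and $g^-$ for the positive and negative parts of $g$.

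Throughout, $n$ is large. The letters $c$ and $K$ denote positive constants that may change from line to line. They, and all implied constants, depend only on $m,t,\Delta,k$ unless we say otherwise.

The \emph{fiber} of $x\in\N^{nt}$ is $\{y\in\N^{nt}:Ay=Ax\}$. A point $y$ of this fiber \emph{dominates} $x$ if $Cy\le Cx$ and $Cy\ne Cx$. Points that are not dominated are \emph{Pareto-optimal}. As in \cite{bp}, let $\mathcal L_C\subseteq\N^{nt}$ be the set of all dominated points. Let $\M$ be the set of its minimal elements under $\le$, which is finite by Dickson's lemma. The test family of \cite{bp} consists of the pairs
$$
\grob=\{(\alpha-\beta,\alpha):\ \alpha\in\M,\ \beta\text{ Pareto-optimal in the fiber of }\alpha\}.
$$
In \cite{bp} the pairs are arranged in chains; we count each pair once. We use only these definitions from that paper, and they make sense for real costs.

\begin{defi}
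An \emph{improving move} is a vector $g\in\Z^{nt}$ with $Ag=0$, $Cg\ge0$ and $Cg\ne0$. A \emph{test set} is a set of improving moves that contains, for each $x\in\mathcal L_C$, some $g$ with $x-g\ge0$. Write $h\sqsubseteq g$ if $h^+\le g^+$ and $h^-\le g^-$. A \emph{minimal move} is a $\sqsubseteq$-minimal improving move, and $\T$ is the set of minimal moves.
\end{defi}

\begin{lemma}\label{lem:test}
The set $\T$ is a test set. Every test set contains, for each $\alpha\in\M$, a move $g$ with $g^+=\alpha$. The smallest size of a test set is $|\M|$.
\end{lemma}

\begin{proof}
A point $x$ is dominated if and only if $x\ge g^+$ for some improving move $g$. Replacing $g$ by a minimal move below it gives the first claim. If $g$ is improving and $\alpha-g\ge0$, then $g^+\le\alpha$ and $g^+\in\mathcal L_C$, so $g^+=\alpha$. One such move for each $\alpha\in\M$ is already a test set.
\end{proof}

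The matrix $A$ is deterministic, and the blocks $C_1,\dots,C_n$ are independent random matrices. We use three hypotheses.
\begin{itemize}
\item[(U)] Each $C_j$ has a density bounded above by $\varphi$, where $1\le\varphi\le n^2$.
\item[(L)] Each $C_j$ has a density that is at least $\kappa$ on $[0,1]^{k\times t}$, for a fixed $\kappa>0$.
\item[(B)] Each $\ker D_j$ is nonzero and meets $\R^t_+$ only in $0$.
\end{itemize}
Hypothesis (U) is the usual one of smoothed analysis, and our constants do not depend on $\varphi$. Independent costs, uniform on $[0,1]$, satisfy (U) and (L) with $\varphi=\kappa=1$. Hypothesis (B) says that the equations of a brick bound it without determining it.

\begin{ej}
The transportation problem with $t\ge2$ origins and $n$ destinations has $B_j=Id_t$ and $D_j=(1,\dots,1)$. It satisfies (B).
\end{ej}

\begin{ej}
Consider a program with $n$ variables $0\le x_j\le u_j$ and at most $m$ equations with bounded coefficients, such as a knapsack equation. With slacks $y_j$ it takes the form \eqref{eq:mip}, where $D_j=(1,1)$, so (B) holds. Suppose that the costs of the $x_j$ are independent and uniform on $[-1,1]$ and that the slacks cost nothing. Add $z_j(x_j+y_j)$ to the objective, with independent $z_j$ uniform on $[0,1]^k$. This does not affect dominance, and the new blocks satisfy (U) and (L) with $\varphi=1$ and $\kappa=2^{-k}$, provided $\Delta\ge2$.
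\end{ej}

The \emph{Graver basis} of an integer matrix is the finite set of $\sqsubseteq$-minimal nonzero integer vectors in its kernel. Every integer vector $z$ in the kernel is a sum of Graver elements $h\sqsubseteq z$. There are finitely many possible matrices $D_j$, so their Graver bases $\Gamma_j$ have $O(1)$ elements, each of norm $O(1)$.

Let $g\ne0$ be an integer vector with $Ag=0$. Write each brick $g^j$ as a sum of elements $\gamma\sqsubseteq g^j$ of $\Gamma_j$. We call the summands, listed with repetition, the \emph{pieces} of $g$, and index them by a set $I$. If piece $i$ is the vector $\gamma$ in brick $j$, its \emph{type} is $a_i=B_j\gamma$ and its \emph{value} is $v_i=C_j\gamma$. Types lie in a fixed finite set $\A\subset\Z^m$. Values lie in a fixed cube $Q=[-V,V]^k$, with $V\ge1$.

For $U\subseteq I$ put $v(U)=\sum_{i\in U}v_i$, and let $N(U)\in\N^{\A}$ count the pieces of each type in $U$. The pieces in $U$ add up to a vector $g_U\sqsubseteq g$ with $Cg_U=v(U)$. We have $Ag_U=0$ exactly when $N(U)$ belongs to the monoid
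$$
\mathcal N=\Big\{N\in\N^{\A}:\sum_{a\in\A}N_a\,a=0\Big\}.
$$
This monoid is finitely generated and does not depend on $n$, which has two consequences.

First, if $g$ is a Graver element of $A$, then $N(I)$ is irreducible in $\mathcal N$. Hence the Graver elements of $A$ have norm $O(1)$, and there are $n^{O(1)}$ of them. This is the argument of \cite{santos,hosten}. With one objective every minimal move is a Graver element, so it settles that case.

Second, for any $g$ we may write $N(I)$ in terms of the generators, halve the coefficients and round them down. This gives $N'\in\mathcal N$ with
\begin{equation}\label{eq:half}
0\le\tfrac12N_a(I)-N'_a\le K\qquad(a\in\A).
\end{equation}

We will pass from fractional sets of pieces to true ones by the standard rounding of a vertex, as in \cite{beck}.

\begin{lemma}\label{lem:round}
Let $J\subseteq I$, $u\in[0,1]^J$ and $N^*\in\N^{\A}$. Suppose that $0\le\sum_{i\in J,\,a_i=a}u_i-N^*_a\le O(1)$ for every type $a$. Then some $U\subseteq J$ has $N(U)=N^*$ and $v(U)=\sum_{i\in J}u_iv_i+O(1)$.
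\end{lemma}

\begin{proof}
Lower the coordinates of $u$ until its sum over each type $a$ equals $N^*_a$. This moves $\sum u_iv_i$ by $O(1)$. The points of $[0,1]^J$ with the same type sums and the same sum of values form a polytope. A vertex of it has at most $|\A|+k$ fractional coordinates. Those of each type have an integer sum, so they can be rounded to $0$ or $1$ without changing that sum.
\end{proof}

We also need a crude bound on the length of minimal moves.

\begin{lemma}\label{lem:norm}
Assume \textup{(U)}. There is a constant $K_0$ such that, with probability at least $1-1/n$, every $g\in\T$ has $\|g\|_1\le n^{K_0}$.
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_p$, with $p\le k$, be linearly independent Graver elements of $A$. They involve $O(1)$ bricks. The linear map that sends the cost blocks of these bricks to $(Ch_1|\cdots|Ch_p)\in\R^{k\times p}$ is onto, and it belongs to a fixed finite list. So this random matrix has bounded entries and density at most $n^{O(1)}$. Bounded $p\times p$ matrices with $|\det|<\eta$ occupy volume $O(\eta^{1/p})$, because some column lies within $\eta^{1/p}$ of the span of the preceding ones. Take $\eta=n^{-K}$ with $K$ large. By a union bound, with probability at least $1-1/n$, all maximal minors of all these matrices have absolute value at least $\eta$. Assume that this holds.

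Let $g\in\T$. By Carath\'eodory's theorem, $g=\sum_l\beta_lh_l$ with real $\beta_l\ge0$ and at most $nt$ linearly independent Graver elements $h_l\sqsubseteq g$. Let $W$ be the matrix with columns $Ch_l$. All its square minors have absolute value at least $\eta$. The vector $\beta$ lies in the pointed cone $\{z\ge0:Wz\ge0\}$, so it is a sum of at most $nt$ vectors on extreme rays. One of them, $z\le\beta$, has $\|z\|_1\ge c\|g\|_1/n$.

Keep only the $p$ columns of $W$ in the support of $z$. Since $z$ is extreme, $p-1$ independent rows vanish on it, and in particular $p\le k+1$. Thus $z=\theta\hat z$, where the entries of $\hat z$ are the absolute values of the maximal minors of these rows ($\hat z=1$ if $p=1$). These entries lie in $[\eta,K]$. Any other row takes on $\hat z$ the absolute value of a $p\times p$ minor, which is at least $\eta$. By Cramer's rule there is a vector $f$ of norm $O(1/\eta)$ on which the $p-1$ chosen rows take the value $1$.

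Let $K'$ be a constant larger than the $\ell_1$-norm of every row, and put $z'=\lfloor z/2+K'f\rfloor$. If $\theta\eta^2$ exceeds a suitable constant, then $0<z'<z$ and $Wz'>0$. In that case $\sum_l z'_lh_l$ is an improving move strictly below $g$, which is impossible. Hence $\theta=O(\eta^{-2})$ and $\|g\|_1=O(n\eta^{-2})$.
\end{proof}

\section{Minimal moves and subset sums}
\label{sec:sums}

The first part of this section is deterministic. Fix $g\in\T$, its pieces $I$, and $N'$ as in \eqref{eq:half}. Put $\sigma=Cg=v(I)\ge0$. We use the minimality of $g$ through the next lemma.

\begin{lemma}\label{lem:half}
Let $U\subseteq I$ have $N(U)=N'$. Then $v(U)>\sigma/2$ is impossible. If $N'\ne0$, then $v(U)<\sigma/2$ is also impossible.
\end{lemma}

\begin{proof}
Both $g_U$ and $g_{I\setminus U}$ lie in the kernel of $A$. In the first case $g_U$ would be improving, and $U\ne I$. In the second case $g_{I\setminus U}$ would be improving, and $U\ne\emptyset$.
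\end{proof}

It follows that the values of each type lie near a hyperplane, with bounded total error.

\begin{lemma}\label{lem:slab}
There are $\lambda\in\R^k_+$ with $\sum_l\lambda_l=1$ and $\mu\in[-V,V]^{\A}$ such that
$\sum_{i\in I}|\lambda\cdot v_i-\mu_{a_i}|\le K$.
\end{lemma}

\begin{proof}
Let $P$ be the polytope of those $z\in[-1,1]^I$ whose coordinates sum to zero over each type. With $\lambda$ ranging over the standard simplex, the minimax theorem and linear programming duality give
$$
\varrho:=\max_{z\in P}\min_\lambda\sum_iz_i\,\lambda\cdot v_i
=\min_\lambda\max_{z\in P}\sum_iz_i\,\lambda\cdot v_i
=\min_{\lambda,\mu}\sum_i|\lambda\cdot v_i-\mu_{a_i}|.
$$
Each $\mu_a$ may be taken to be a median, so it lies in $[-V,V]$. Let $z$ attain the first maximum and put $u_i=(1+z_i)/2$. The type sums of $u$ are $N_a(I)/2$, and every coordinate of $\sum u_iv_i-\sigma/2$ is at least $\varrho/2$. Lemma \ref{lem:round} gives $U$ with $N(U)=N'$ such that every coordinate of $v(U)-\sigma/2$ is at least $\varrho/2-O(1)$. By Lemma \ref{lem:half}, $\varrho=O(1)$.
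\end{proof}

To study the remaining $d=k-1$ directions, define
$$
\pi:\R^k\to\R^d,\qquad \pi(y)=(y_1-y_k,\dots,y_{k-1}-y_k).
$$
It maps $Q$ into the cube $Q'=[-2V,2V]^d$. We must keep track of the cardinality of a subset as well as its sum, so we work in the group $\G=\Z\times\R^d$ with the $\ell_1$-norm $|\cdot|$. Let $R\ge1$ be a constant, to be fixed in Lemma \ref{lem:rigid}, and let $0<\delta\le1/4$.

\begin{defi}[Filling set]
Let $(\xi_i)_{i\in F}$ be points of $\R^d$. The set $F$ is \emph{filling}, with center $y\in\G$, if for every $(r,\xi)\in\G$ with $|(r,\xi)-y|\le R$ there is $E\subseteq F$ with
$$
|E|=r\qquad\text{and}\qquad\Big\|\sum_{i\in E}\xi_i-\xi\Big\|_\infty\le2\delta .
$$
For a set of pieces we take $\xi_i=\pi(v_i)$.
\end{defi}

A filling set is nonempty. We now show that if a minimal move has a few filling sets, then almost all of its other values are confined to a very thin region. For $F\subseteq I$, $r\in\Z$ and $p\in\R^k$, let $\Sigma(F,r,p)$ be the set of $v\in Q$ with the following two properties.
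\begin{enumerate}
\item Some $E\subseteq F$ has $|E|=r$ and $\|\pi(v+v(E)-p)\|_\infty\le3\delta$.
\item For every such $E$, the last coordinate of $v+v(E)-p$ has absolute value at most $5\delta$.
\end{enumerate}
This set depends only on $r$, $p$ and $(v_i)_{i\in F}$. It is empty unless $0\le r\le|F|$ and $\|p\|_\infty=O(|F|+1)$. Fixing $\pi(v)$ fixes the sets $E$ in (1), and then (2) confines the last coordinate of $v$ to an interval of length $10\delta$. Therefore
\begin{equation}\label{eq:thin}
\vol\Sigma(F,r,p)=O(\delta).
\end{equation}

\begin{lemma}\label{lem:rigid}
The constant $R$ can be chosen, independently of $\delta$, so that the following holds. Suppose that the pieces of some type $a^*$ contain $k+1$ disjoint filling sets. Then there are one of these sets, $F$, and $O(1)$ pairs $(r,p)\in\Z\times\delta\Z^k$, such that the sets $\pm\Sigma(F,r,p)$ contain $v_i$ for all but $O(1)$ pieces $i\notin F$.
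\end{lemma}

\begin{proof}
If $N'=0$, then $|I|=O(1)$ and there is nothing to prove. Assume $N'\ne0$. For $E\subseteq I$ put $w(E)=(|E|,\pi(v(E)))\in\R^k$. Let $F_0,\dots,F_k$ be the filling sets, with centers $y_0,\dots,y_k$. Choose $E_l\subseteq F_l$ with $w(E_l)=y_l+O(1)$.

The $k+1$ vectors $w(E_l)-w(F_l)/2$ are linearly dependent. After renumbering the sets, we get
$$
\sum_{l=0}^k\theta_l\big(w(E_l)-\tfrac12w(F_l)\big)=0,\qquad\theta_0=1,\quad|\theta_l|\le1 .
$$
Put $F=F_0$. Define $u_i=(1+\theta_l)/2$ on $E_l$, $u_i=(1-\theta_l)/2$ on $F_l\setminus E_l$, and $u_i=1/2$ elsewhere. By the relation above, the type sums of $u$ are $N_a(I)/2$, and $\pi(\sum u_iv_i)=\pi(\sigma/2)$. On $F$, the vector $u$ is the indicator of $E_0$. Apply Lemma \ref{lem:round} to the restriction of $u$ to $I\setminus F$, rounding its sum over type $a^*$ down to an integer. We obtain $U\subseteq I\setminus F$ with
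\begin{equation}\label{eq:near}
N_a(U)=N'_a\quad(a\ne a^*),\qquad
\big(N'_{a^*}-N_{a^*}(U),\ \pi(\sigma/2-v(U))\big)=y_0+O(1).
\end{equation}
The implied constant does not depend on $R$ or $\delta$.

Discard the types $a\ne a^*$ with $N'_a=0$, which have $O(1)$ pieces in all. For each remaining type $a\ne a^*$, the set $U$ contains a piece of type $a$ and misses another. Sort the remaining pieces outside $F$ into $O(1)$ classes, according to their type $a$ and to whether they belong to $U$. Fix a class, and define a set $U^\circ$ as follows. If $a=a^*$, let $U^\circ=U$. Otherwise, remove one piece of type $a$ from $U$ if the class lies outside $U$, and add one if it lies inside $U$. For $i$ in the class, put $U_i=U^\circ\cup\{i\}$ and $\epsilon=1$ if the class lies outside $U$. Put $U_i=U^\circ\setminus\{i\}$ and $\epsilon=-1$ if it lies inside $U$.

Each $U_i$ still satisfies \eqref{eq:near}, with a larger constant. Fix $R$ above that constant. The integer $r=N'_{a^*}-N_{a^*}(U_i)$ and the vector $p^\circ=\sigma/2-v(U^\circ)$ depend only on the class, and $\sigma/2-v(U_i)=p^\circ-\epsilon v_i$. Choose $p\in\delta\Z^k$ with $\|p-p^\circ\|_\infty\le\delta/2$. We claim that $\epsilon v_i\in\Sigma(F,r,p)$.

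Since $F$ is filling, some $E\subseteq F$ has $|E|=r$ and $\|\pi(\epsilon v_i+v(E)-p^\circ)\|_\infty\le2\delta$. This gives (1). Now let $E$ be any set as in (1). Then $N(U_i\cup E)=N'$, and the vector
$$
y=v(U_i\cup E)-\sigma/2=\epsilon v_i+v(E)-p^\circ
$$
has $\|\pi(y)\|_\infty\le4\delta$. So all its coordinates are within $4\delta$ of the last one. By Lemma \ref{lem:half}, neither $y>0$ nor $y<0$. Hence the last coordinate has absolute value at most $4\delta$, which gives (2).
\end{proof}

From now on $R$ is fixed. In the rest of the section we show that random points are very unlikely to lack filling sets. We add the points one at a time and follow the growth of their set of subset sums. The method, including the use of a subadditive function that measures the effect of a translation, goes back to Erd\H{o}s and Heilbronn \cite{eh} and Olson \cite{olson} in finite groups. Here it has to be made local. We use the Raikov--Kneser inequality \cite{kneser}: nonempty compact subsets $Y,Y'$ of the circle $\R/\ell\Z$ satisfy $\vol(Y+Y')\ge\min\{\ell,\vol Y+\vol Y'\}$.

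Let $\omega$ be the probability measure on $\G$ whose density, with respect to counting measure times Lebesgue measure, is proportional to $e^{-|z|/R}$. It is symmetric, and
\begin{equation}\label{eq:shift}
e^{-|z|/R}\omega(Y)\le\omega(Y+z)\le e^{|z|/R}\omega(Y).
\end{equation}
For a compact set $X\subset\G$ of positive measure, let
$$
\Phi(X)=\max_{y\in\G}\omega(X-y).
$$
The maximum exists because $\omega(X-y)$ is continuous in $y$ and vanishes at infinity. Note that $\Phi$ is invariant under translations.

\begin{lemma}\label{lem:growth}
There is a constant $\varepsilon_0\in(0,1)$ with the following property. If $\tau=\Phi(X)\le3/4$ and $0<\varepsilon\le\varepsilon_0$, then the set
$$
H=\big\{\xi\in Q':\Phi\big(X\cup(X+(1,\xi))\big)\le(1+\varepsilon)\tau\big\}
$$
has volume $O(\varepsilon\tau^{1/d})$.
\end{lemma}

\begin{proof}
The set $H$ is compact, since translation is continuous in $L^1$. Write its volume as $\eta(4V)^{d-1}$, and assume $\eta>0$. Translate $X$ so that $\omega(X)=\tau$, and put $\psi(z)=\omega(X\triangle(X+z))$. By \eqref{eq:shift},
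$$
\psi(z+z')\le\psi(z)+e^{|z|/R}\psi(z').
$$
So if a walk from $0$ stays in a ball of radius $O(1)$, the value of $\psi$ at its end is at most a constant times the sum of the values of $\psi$ on its steps.

Let $w=(1,\xi)$ with $\xi\in H$. The sets $X\cup(X+w)$ and $X\cup(X-w)$ are translates of each other, so both $(X+w)\setminus X$ and $(X-w)\setminus X$ have $\omega$-measure at most $\varepsilon\tau$. The set $X\setminus(X\pm w)$ is the translate of $(X\mp w)\setminus X$ by $\pm w$. Thus
\begin{equation}\label{eq:step}
\psi(\pm w)=O(\varepsilon\tau).
\end{equation}

Choose a constant $L_0\ge2$ such that the box $\{\|z\|_\infty\le L_0\}$ has $\omega$-measure greater than $5/6$, and put $L=(2V+1)L_0$. Let $\nu\ge1$ be an integer and let $e_1,\dots,e_d$ be the unit vectors of $\R^d$. We claim that for each $l$ there is a set $Y_l\subseteq[-L,L]$ of length at least $\min\{\nu\eta,L\}$, equal to $[-L,L]$ when $\nu\eta\ge L$, such that $\psi(0,xe_l)=O(\nu\varepsilon\tau)$ for $x\in Y_l$.

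By Fubini's theorem, some line parallel to $e_l$ meets $H$ in a set of length at least $\eta$. Subtracting its first point gives a compact set $J\subseteq[0,\ell]$ of length at least $\eta$, with $0,\ell\in J$ and $\eta\le\ell\le4V$. By \eqref{eq:step}, $\psi(0,\pm xe_l)=O(\varepsilon\tau)$ for $x\in J$. The $\nu$-fold sumset of $J$ in $\R/\ell\Z$ has length at least $\min\{\ell,\nu\eta\}$. The representative in $[0,\ell)$ of any of its points is reached from $0$ by at most $2\nu$ steps from $J\cup\{-\ell\}$, without leaving $[0,2\ell)$. If $\nu\eta<\ell$, let $Y_l$ be the set of these representatives. Otherwise the sumset is compact and has full length, so it is the whole circle. Then at most $\nu$ further steps $\pm\ell$ reach every point of $Y_l=[-\nu\ell,\nu\ell]\cap[-L,L]$, by a walk that stays bounded. The claim follows in both cases.

Fix $\xi^*\in H$ and put
$$
Y=\{r(1,\xi^*)+(0,x):\ r\in\Z,\ |r|\le L_0,\ x\in Y_1\times\dots\times Y_d\}.
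$$
On $Y$ we have $\psi\le K_1\nu\varepsilon\tau$, for a constant $K_1\ge1$. Set $\varepsilon_0=1/(10K_1)$ and $\nu=\lfloor\varepsilon_0/\varepsilon\rfloor\ge\varepsilon_0/(2\varepsilon)$. Then $\omega(X\cap(X+z))\ge\frac9{10}\tau$ for all $z\in Y$. On the other hand, by the symmetry of $\omega$ and the definition of $\Phi$,
$$
\int_\G\omega(X\cap(X+z))\,d\omega(z)=\int_X\omega(y-X)\,d\omega(y)\le\tau^2 .
$$
Hence $\omega(Y)\le\frac{10}9\tau\le\frac56$. If $\nu\eta\ge L$, then $Y$ would contain the box $\{\|z\|_\infty\le L_0\}$, a contradiction. So $\nu\eta<L$, and the part of $Y$ with $r=0$ gives $c(\nu\eta)^d\le\omega(Y)\le\frac{10}9\tau$. Therefore $\eta=O(\varepsilon\tau^{1/d})$.
\end{proof}

\begin{theo}\label{th:filling}
Let $\xi_1,\dots,\xi_s$ be independent and uniform in $Q'$. The probability that $\{1,\dots,s\}$ does not contain $k+1$ disjoint filling sets is at most
$$
s^{K\log(1/\delta)}\,(K/s)^s .
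$$
\end{theo}

\begin{proof}
Let $X_0=\{0\}\times[-\delta,\delta]^d$, so that $c\delta^d\le\Phi(X_0)\le1/2$. Start with $X=X_0$ and read the points in order. At step $i$, replace $X$ by $X'=X\cup(X+(1,\xi_i))$. If $\Phi(X')>3/4$, declare the current \emph{run} of indices complete and start a new run from $X_0$.

The union of two complete runs is filling. Indeed, let $X_1,X_2$ be their final sets, with $\omega(X_l-y_l)>3/4$. If $|z|\le R$, then \eqref{eq:shift} gives $\omega(z-(X_2-y_2))>3/(4e)>1/4$. So this set meets $X_1-y_1$, that is, $y_1+y_2+z\in X_1+X_2$. This is the filling property with center $y_1+y_2$. It is thus enough to bound the probability of the event $\mathcal E$ that fewer than $2k+2$ runs are completed.

At step $i$ write $\Phi(X')=(1+\varepsilon_i)\Phi(X)$ and $\zeta_i=\varepsilon_i\Phi(X)^{1/d}$. Call the step \emph{large} if $\varepsilon_i>\varepsilon_0$, and \emph{small} otherwise. Since $c\delta^d\le\Phi\le1$, a run has $O(\log(1/\delta))$ large steps. A small step increases $\Phi^{1/d}$ by at least $\zeta_i/(2d)$, so the $\zeta_i$ of the small steps of a run add up to at most $2d$. Define $M_i=1/s$ for a large step and $M_i=e^{-s\zeta_i}$ for a small one. On $\mathcal E$ there are at most $2k+2$ runs, and therefore
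$$
\prod_{i=1}^sM_i\ge s^{-O(\log(1/\delta))}e^{-O(s)} .
$$
Condition on $\xi_1,\dots,\xi_{i-1}$ and let $\zeta>0$. Lemma \ref{lem:growth}, with $\varepsilon=\min\{\varepsilon_0,\zeta\Phi(X)^{-1/d}\}$, shows that step $i$ is small and has $\zeta_i\le\zeta$ with probability at most $K\zeta$. So the conditional expectation of $M_i$ is at most
$$
\frac1s+\int_0^\infty se^{-s\zeta}K\zeta\,d\zeta=\frac{K+1}s .
$$
Hence $\E\prod_iM_i\le((K+1)/s)^s$, and Markov's inequality finishes the proof.
\end{proof}

\begin{remark}
The order $s^{-s}$ cannot be improved. With probability $c^s/s!$, the absolute values of the first coordinates of the $\xi_i$ add up to at most $1/2$, and then no set is filling.
\end{remark}

\section{The size of test families}
\label{sec:size}

A \emph{pattern} consists of a nonempty set $S\subseteq\{1,\dots,n\}$ and, for each $j\in S$, a vector $\gamma_j\in\Gamma_j$ and an integer $q_j\ge0$ with $2^{q_j}\le n^{K_0}$. A minimal move \emph{has} this pattern if $S$ is its set of nonzero bricks and it can be split into pieces so that, for each $j\in S$, the vector $\gamma_j$ is a most frequent piece of brick $j$, with multiplicity in $[2^{q_j},2^{q_j+1})$. Every $g\in\T$ with $\|g\|_1\le n^{K_0}$ has a pattern, and then $\|g^j\|_1=O(2^{q_j})$.

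\begin{lemma}\label{lem:pattern}
Assume \textup{(U)}. Given a pattern with $|S|=s$, the probability that some minimal move has this pattern is at most
$$
e^{O(\log^2n)}\Big(\frac{K\varphi}{s^2}\Big)^s\prod_{j\in S}2^{-q_j}.
$$
\end{lemma}

\begin{proof}
For $j\in S$ put $a_j=B_j\gamma_j$ and $v_j=C_j\gamma_j$. The $v_j$ are independent and have densities $O(\varphi)$. It suffices to show that, whenever the pattern occurs, $(v_j)_{j\in S}$ lies in a fixed subset of $Q^S$ of volume at most
\begin{equation}\label{eq:target}
e^{O(s+\log^2n)}\,s^{-2s}\prod_{j\in S}2^{-q_j}.
\end{equation}
Take $\delta=n^{-2K_0-4}$. Split $S$ into $O(1)$ nonempty groups, each of a single type and of size at most $\lceil s/2\rceil$. Given a minimal move with the pattern, identify $j\in S$ with one copy of the piece $\gamma_j$ in brick $j$.

\emph{Case 1: no group contains $k+1$ disjoint filling sets.} By Lemma \ref{lem:slab}, there are $\lambda$ and $\mu$ with
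\begin{equation}\label{eq:cross}
\sum_{j\in S}2^{q_j}|\lambda\cdot v_j-\mu_{a_j}|\le K .
\end{equation}
Since $\sum_j2^{q_j}\le n^{K_0+1}$, after enlarging $K$ we may take $(\lambda,\mu)$ in a fixed net of size $n^{O(1)}$, still with $\sum_l\lambda_l=1$. Fix a point of the net. The map $v\mapsto(\pi(v),\lambda\cdot v)$ preserves volume, so we can bound the two kinds of coordinates separately.

By \eqref{eq:cross}, the numbers $\lambda\cdot v_j$ range over a set of volume at most $(2K)^s/(s!\prod_j2^{q_j})$. For the points $\pi(v_j)$, apply Theorem \ref{th:filling} to each group. If the groups have sizes $s_l$, then $\prod_ls_l^{s_l}\ge(cs)^s$ by convexity. So these points range over a set of volume at most $e^{O(s+\log^2n)}s^{-s}$. Multiplying the two volumes and summing over the net gives \eqref{eq:target}.

\emph{Case 2: some group contains $k+1$ disjoint filling sets.} Let $F$ be the one given by Lemma \ref{lem:rigid}. Then $|F|\le\lceil s/2\rceil-k\le s/2$. There are at most $4^s$ choices for $F$ and for the exceptional elements of $S\setminus F$. There are $n^{O(1)}$ choices for the list of pairs $(r,p)$, since we may assume $0\le r\le n$ and $\|p\|_\infty=O(n)$. Fix these choices and the vectors $(v_j)_{j\in F}$. By \eqref{eq:thin}, at least $s/2-O(1)$ of the other $v_j$ are confined to a set of volume $O(\delta)$. The total volume is therefore at most $n^{O(1)}e^{O(s)}\delta^{s/2}$. Finally,
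$$
\delta^{s/2}=n^{-2s}\,n^{-K_0s}\le s^{-2s}\prod_{j\in S}2^{-q_j},
$$
which again gives \eqref{eq:target}.
\end{proof}

\begin{theo}\label{th:upper}
Assume \textup{(U)}. With probability at least $1-2/n$, every minimal move has width $O((\varphi n)^{1/3})$, and
$$
|\M|\le|\T|\le\exp\big(O((\varphi n)^{1/3})\big).
$$
If \textup{(B)} holds, then on the same event $|\grob|\le\exp(O((\varphi n)^{1/3}))$.
\end{theo}

\begin{proof}
Give each pattern the weight $\prod_{j\in S}2^{1+q_j/2}$, and let $Z$ be the total weight of the patterns that occur. We have $|\Gamma_j|=O(1)$ and $\sum_{q\ge0}2^{-q/2}<\infty$. So Lemma \ref{lem:pattern} gives
$$
\E Z\le e^{O(\log^2n)}\sum_{s=1}^n\binom ns\Big(\frac{K\varphi}{s^2}\Big)^s
\le e^{O(\log^2n)}\sum_{s\ge0}\frac{(K\varphi n)^s}{(s!)^3}
\le e^{O(\log^2n)}\exp\big(3(K\varphi n)^{1/3}\big).
$$
Put $T=(\varphi n)^{1/3}$. By Markov's inequality and Lemma \ref{lem:norm}, with probability at least $1-2/n$ we have $Z\le e^{O(T)}$ and every minimal move has a pattern. Assume both.

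At most $Z$ sets $S$ occur. For a minimal move $g$ of width $s$, the weight of its pattern shows that $2^s\le Z$ and $\prod_j2^{q_j}\le Z^2$. Hence $s=O(T)$, and $\prod_{j\in S}\|g^j\|_1\le\Pi$ for a common bound $\Pi=e^{O(T)}$. For a given $S$, the number of integer vectors whose set of nonzero bricks is $S$ and which satisfy this inequality is at most
$$
\Pi^{t+1}\Big(\sum_{z\in\Z^t\setminus\{0\}}\|z\|_1^{-t-1}\Big)^{s}=e^{O(T)} .
$$
This bounds $|\T|$, and Lemma \ref{lem:test} gives $|\M|\le|\T|$.

Under (B), every $z\in\R^t_+$ has $\|z\|_1=O(\|D_jz\|_1)$. Each $\alpha\in\M$ equals $g^+$ for some $g\in\T$. A point $\beta$ in its fiber therefore has $\|\beta^j\|_1=O(\|g^j\|_1)$ for all $j$. So the fiber has at most $e^{O(s)}\Pi^t=e^{O(T)}$ points, and the bound on $|\grob|$ follows.
\end{proof}

For the lower bound we use one brick that makes a large trade between two objectives, and many bricks that undo it in small steps.

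\begin{theo}\label{th:lower}
Assume \textup{(L)} and \textup{(B)}. There is $c>0$, depending also on $\kappa$, such that the following hold with probability at least $1-\exp(-cn^{1/3})$.
\begin{enumerate}
\item Some dominated point differs in at least $cn^{1/3}$ bricks from every point that dominates it.
\item $|\M|\ge\exp(cn^{1/3})$.
\end{enumerate}
\end{theo}

\begin{proof}
At least $cn$ bricks share the same pair $(B_j,D_j)=(B,D)$, and we use only those. Let $\gamma$ be a primitive integer vector of minimal nonempty support in $\ker D$. By (B), both $\gamma^+$ and $\gamma^-$ are nonzero. An integer solution of $Dz=D\gamma^+$ that is supported within the support of $\gamma$ has the form $\gamma^++l\gamma$ with $l\in\Z$. If it is nonnegative, it equals $\gamma^+$ or $\gamma^-$.

Let $\mathcal W$ be the set of $k\times t$ matrices with entries in $[0,1/(4\|\gamma\|_1)]$ in the columns of the support of $\gamma$, and entries in $[1/2,1]$ in all other columns. If $W$ is uniform in $\mathcal W$, then $W\gamma$ has a continuous density that is positive at $0$, because $\gamma$ has entries of both signs. So by (L) there is a constant $0<\rho<1/32$ such that
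$$
\Pr(C_j\in\mathcal W\text{ and }C_j\gamma\in Y)\ge c\vol Y\qquad\text{for every box }Y\subseteq[-4\rho,4\rho]^k .
$$
For an integer $r\ge2$ put
\begin{align*}
Y_0&=[-2\rho,-\rho]\times[\rho,2\rho]\times[0,\rho]^{k-2},\\
Y_1&=\Big[\frac{2\rho}r,\frac{4\rho}r\Big]\times\Big[-\frac{\rho}{2r},-\frac{\rho}{4r}\Big]\times[0,\rho]^{k-2}.
\end{align*}
The boxes $Y_0$, $Y_1$ and $-Y_1$ are disjoint, and each has volume at least $c/r^2$. Take $r=\lfloor c'n^{1/3}\rfloor$ with $c'$ small. For each box, the expected number of bricks with $C_j\in\mathcal W$ and $C_j\gamma$ in that box is then at least $4r$. By Chernoff's bound, with probability $1-e^{-\Omega(r)}$ there are a brick $j_0$ and sets $J_+,J_-$ of $2r$ bricks each, all with $C_j\in\mathcal W$, such that
$$
C_{j_0}\gamma\in Y_0,\qquad C_j\gamma\in Y_1\ \ (j\in J_+),\qquad -C_j\gamma\in Y_1\ \ (j\in J_-).
$$

Choose $S_+\subset J_+$ of size $r-1$ and $S_-\subset J_-$ of size $r$. Define $x$ by $x^j=\gamma^+$ for $j\in S_+\cup\{j_0\}$, $x^j=\gamma^-$ for $j\in S_-$, and $x^j=0$ otherwise. To \emph{switch} a brick is to exchange $\gamma^+$ and $\gamma^-$. Switching $j_0$ subtracts a vector of $Y_0$ from the cost, and switching a brick of $S_+\cup S_-$ subtracts a vector of $Y_1$.

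Switching all $2r$ nonzero bricks preserves $Ax$. It saves at least $-2\rho+(2r-1)2\rho/r>0$ in the first objective and at least $\rho-(2r-1)\rho/(2r)>0$ in the second, and it loses nothing in the others. So $x$ is dominated.

Let $y$ be any point that dominates $x$. By (B), $y^j=0$ whenever $x^j=0$. Every other brick is unchanged, or switched, or has a positive coordinate outside the support of $\gamma$. A brick of the third kind loses at least $1/4$ in the first objective, while all switches together save at most $8\rho<1/4$ there. So $y$ arises from $x$ by switches alone. The second objective forces $j_0$ to be switched. The first objective then forces at least $r/4$ switches in $S_+\cup S_-$. This proves (1).

Some $\alpha\in\M$ satisfies $\alpha\le x$. Write $\alpha=g^+$ with $g$ improving. Then $x-g$ dominates $x$, so $g^j=\pm\gamma$, and hence $\alpha^j\ne0$, for at least $r/4$ bricks $j\in J_+\cup J_-$. Now choose $S_+$ and $S_-$ independently and uniformly. A fixed $\alpha$ with at least $r/4$ nonzero bricks in $J_+\cup J_-$ satisfies $\alpha\le x$ with probability at most $2^{-r/4}$. Since some such $\alpha\in\M$ always does, $|\M|\ge2^{r/4}$.
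\end{proof}

\begin{remark}
The proof uses randomness only to find $j_0$, $J_+$ and $J_-$. If the costs may be chosen freely, we can take $r$ proportional to $n$. So under (B), already for $k=2$, there are costs for which every test set has $2^{\Omega(n)}$ elements and contains a move of width $\Omega(n)$.
\end{remark}

Under (B) all fibers are finite. Each therefore has a Pareto-optimal point, and $|\grob|\ge|\M|$. The two theorems now answer the question of the introduction.

\begin{corollary}\label{cor:main}
Fix $m$, $t$, $\Delta$ and $k\ge2$, and let the programs \eqref{eq:mip} satisfy \textup{(B)}. Let the costs be independent and uniform on $[0,1]$, or more generally satisfy \textup{(U)} and \textup{(L)} with fixed $\varphi$ and $\kappa$. Then, with probability $1-O(1/n)$, each of $|\M|$, $|\T|$ and $|\grob|$ is
$$
\exp\big(\Theta(n^{1/3})\big),
$$
and the least $s$ for which the improving moves of width at most $s$ form a test set is $\Theta(n^{1/3})$. The constants depend only on the fixed parameters.
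\end{corollary}

We close with the scope of these results. They concern the size of a test family and not the running time of a particular algorithm, although Theorem \ref{th:lower} rules out listing the family in polynomial time on typical inputs. They concern all right-hand sides together, and a single prescribed fiber may be served by far fewer moves. They agree with the experiments of \cite{bp} in the sense that the exponent $1/3$ is the same for every fixed $k\ge2$. Our constants do depend on $k$, and we have not treated a number of objectives that grows with $n$. We also leave open whether $n^{-1/3}\log|\M|$ converges in probability for identical blocks and uniform costs.

\end{document}
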